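\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{\LARGE\bf When Freshness Is Enough: Age of Information Guarantees for Scalar LQR Control under Low-Pass Gaussian Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Age of Information (AoI) promises that a network can be designed without a model of the process it serves. Correlated disturbances put this promise in doubt, because the optimal controller then uses every past sample and not only the newest. We study this question for linear quadratic regulator (LQR) control of a scalar plant with pole $a>0$, stationary Gaussian disturbances, exact samples, a fixed delay, and state-independent scheduling. Suppose that the disturbance spectrum is positive, bounded, and nonincreasing, and let $p\ge|\log a|$. We prove that any scheduler with peak AoI at most $1/(Cp)$ costs at most $1+\varepsilon$ times the joint optimum over all controllers and all schedulers of rate $p$. The constant $C$ is the same for all such spectra, whatever their order or dynamic range. It depends only on $\varepsilon$ and, for unstable plants with a control penalty, on one dimensionless plant parameter. For renewal schedulers, one exponential moment of the AoI can replace the peak, and a bound on this moment is also necessary when the delay is at most $1/p-1$. The spectral assumption cannot be dropped. For an integrator with no control penalty, every stationary ergodic scheduler of rate below one is beaten by an unbounded factor, on suitable disturbances, by schedulers of any prescribed positive rate.
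\end{abstract}

\section{Introduction}

Feedback loops in vehicles, robots, and industrial plants are often closed over networks that can carry only a fraction of the available measurements~\cite{hespanha}. The two halves of such a system are usually designed separately. The control engineer has a model of the plant and its disturbances, while the network engineer decides which measurements get through. This division of labor requires a specification that the network can meet without the model, and that still leaves the controller able to perform nearly as well as in a joint design.

Age of Information (AoI)~\cite{kaul,yates} is the leading candidate for such a specification, and it is well justified for Markov sources. Under signal-independent sampling, the estimation error of a Wiener process is proportional to its age~\cite{sun}. Evenly spaced samples are optimal for state feedback with white disturbances~\cite{antunes}, and age-based rules are nearly optimal for monitoring correlated Wiener processes~\cite{ramakanth}. Memory weakens this justification. Inference errors need not increase with age~\cite{shisher}, older samples help in estimating a non-Markov source~\cite{chakraborty}, and schedules with equal ages can have unequal errors once the receiver keeps its history~\cite{li}.

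The closest work is that of Etcibasi, Koksal, and Ekici~\cite{source}, who derive freshness objectives from the linear quadratic regulator (LQR) cost of a scalar plant. They show that higher-order and exponential moments of the inter-scheduling interval matter, and that an as-periodic-as-possible scheduler is optimal for i.i.d.\ disturbances. For exponentially correlated disturbances, they fix an impulsive controller and let the control penalty vanish. That controller does not forecast the disturbance, so the joint problem is left open. Once forecasting is allowed, a scheduler that knows the model can spend its budget on bursts, which have poor age but reveal the disturbance state. The useful burst length grows with the order of the model. It is therefore unclear whether any fixed amount of extra freshness can make up for ignorance of the model.

This paper shows that a fixed amount does suffice for all Gaussian disturbances with a positive, bounded, nonincreasing spectrum, which we call low-pass. Our contributions concern scalar plants with pole $a>0$ and state-independent schedulers. First, for rates $p\ge|\log a|$, a peak AoI of $1/(Cp)$ guarantees an LQR cost within $1+\varepsilon$ of the joint optimum at rate $p$ (Theorem~\ref{thm:main}). The constant depends only on $\varepsilon$, except that for unstable plants with a control penalty it also depends on the parameter $\Gamma$ in~\eqref{eq:params}. Second, for renewal schedulers, an exponential moment of the AoI gives the same guarantee. This condition is necessary up to constants when the delay is at most $1/p-1$ (Theorem~\ref{thm:necessary}). Third, for a zero control penalty and a low rate, with the delay at most $1/p$ and the pole sufficiently close to one, we bound the optimal cost on both sides by truncated Szeg\H{o} integrals (Corollary~\ref{cor:szego}). Fourth, for an integrator with no control penalty, no stationary ergodic scheduler of rate below one is competitive over all bounded spectra (Theorem~\ref{thm:impossible}). The guarantee of Theorem~\ref{thm:main} allows a constant factor of extra bandwidth. We do not claim optimality at equal rates, and our constants are large.

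The proofs draw on several classical ideas. The lower bound combines dimension counting in the spirit of Landau~\cite{landau} with the use of canonical products to continue lacunary exponential sums~\cite{schwartz}. The observer combines polynomial extrapolation, a Faber-type expansion, and a small-gain argument. We use standard facts about entire functions, Hardy spaces, and harmonic measure from~\cite{levin,garnett}.

Section~\ref{sec:model} gives the model and reduces control to estimation. Section~\ref{sec:lowpass} treats low-pass disturbances, Section~\ref{sec:general} treats general disturbances, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

We use the single-loop architecture of~\cite{source}. The plant is
\begin{equation}
X_{k+1}=aX_k+bU_k+W_k,\qquad X_0=0,
\end{equation}
with $a>0$ and $b\ne0$. The disturbance is stationary, Gaussian, and zero mean, with a bounded even spectral density $\phi$, so that $\E[W_kW_0]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}\phi(\omega)\,d\omega$.

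\begin{definition}[Low-pass disturbance]
The disturbance is low-pass if $\phi$ is positive, bounded, and nonincreasing on $[0,\pi]$.
\end{definition}

This class contains white noise, the exponentially decaying autocorrelations of~\cite{source}, and all finite sums and cascades of such models. The spectrum need not be rational or continuous, and no constant below depends on $\phi(0)/\phi(\pi)$.

A scheduler $\bpi$ is a random sequence $D_k\in\{0,1\}$ that is independent of the disturbance. If $D_s=1$, the controller receives $X_s$ at time $s+\tau$, where $\tau\ge0$ is fixed. The input $U_{t-1}$, which is the last one to affect $X_t$, may therefore use the states indexed by
\[
B_t=\{0\}\cup\{s:\ 0\le s\le t-1-\tau,\ D_s=1\}.
\]
The AoI is $A_t=t-\max B_t$. The rate of $\bpi$ is $\limsup_N\frac1N\sum_{k<N}\E[D_k]$. For $q>0$ and $r\ge0$, define
\[
J(\bpi)=\inf_{\text{controllers}}\ \limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\bigl[qX_k^2+rU_k^2\bigr],
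\qquad
J^\star(p)=\inf_{\text{rate}(\bpi)\le p}J(\bpi).
\]
The controller knows the model in both quantities. In $J^\star(p)$, the scheduler is tuned to the model as well.

For a stationary renewal scheduler with i.i.d.\ intervals $\Delta$ of finite mean, the steady-state AoI $A$ has the distribution
\begin{equation}
\Pr(A=\tau+m)=\frac{\Pr(\Delta\ge m)}{\E[\Delta]},\qquad m\ge1.
\label{eq:agelaw}
\end{equation}

\begin{definition}[Fresh scheduler]
A scheduler is $\alpha$-fresh if either \textup{(F1)} $A_t\le\alpha$ for all $t$, almost surely, or \textup{(F2)} it is a stationary renewal scheduler with $\E[e^{A/\alpha}]\le2$.
\end{definition}

In both cases $\alpha\ge\tau+1$. An as-periodic-as-possible scheduler of rate $p'$ is $(\tau+\lceil1/p'\rceil)$-fresh, and a Bernoulli scheduler of rate $p'$ is $O(\tau+1/p')$-fresh.

Let $K>0$ solve $K=q+a^2K-(abK)^2/(r+b^2K)$, and set
\begin{equation}
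\lambda=\frac{ar}{r+b^2K},\qquad \Gamma=\frac{1-\lambda/a}{1-a\lambda}.
\label{eq:params}
\end{equation}
The Riccati equation reads $K(1-a\lambda)=q$, so $0\le\lambda<\min(a,1/a)$. Note that $\Gamma\le1$ whenever $a\le1$ or $r=0$. Let $S_t$ be the uncontrolled state, with $S_t=0$ for $t\le0$ and $S_{t+1}=aS_t+W_t$ for $t\ge0$. The controller knows its own inputs, so observing $X_s$ is equivalent to observing $S_s$. Put
\[
V_t=\sum_{j\ge0}\lambda^jW_{t+j},\qquad Z_t=S_t+\lambda V_t,\qquad J_0=\frac{q\lambda}{a}\E[V_0^2].
\]
Given the schedule, let $v_t$ and $\tilde v_t$ be the variances of $S_t$ and $Z_t$, respectively, conditioned on $(S_s)_{s\in B_t}$. The next lemma is the standard completion of squares for LQR with a previewed disturbance.

\begin{lemma}
\label{lem:reduction}
For every scheduler,
\begin{equation}
J(\bpi)\ge q\liminf_N\frac1N\sum_{t=1}^N\E[v_t],
\qquad
J(\bpi)\ge J_0+q\Gamma\liminf_N\frac1N\sum_{t=1}^N\E[\tilde v_t].
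\label{eq:lower}
\end{equation}
If $\hat Z_t$ is square integrable and is computed from the data available for choosing $U_{t-1}$, then
\begin{equation}
J(\bpi)\le J_0+q\Gamma\limsup_N\frac1N\sum_{t=1}^N\E[(Z_t-\hat Z_t)^2].
\label{eq:upper}
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because $X_t-S_t$ is a function of those data. For the other two, let $\Psi_k=KX_k^2+2K\lambda V_kX_k$. Since $X_{k+1}+\lambda V_{k+1}=aX_k+V_k+bU_k$, completing the square in $U_k$ gives
\[
qX_k^2+rU_k^2+\Psi_{k+1}-\Psi_k=q\Gamma(Z_{k+1}-\hat Z_{k+1})^2+\frac{K\lambda}{a}V_k^2-K\lambda^2V_{k+1}^2,
\]
where $\hat Z_{k+1}=-a(X_k-S_k)-(r+b^2K)U_k/(bK)$. This relation is a bijection between controllers and estimators. The last two terms together have mean $J_0$. Sum over $k<N$. The inequality $\Psi_N\ge-K\lambda^2V_N^2$ gives~\eqref{eq:upper}. If a controller has finite cost, then $\E[X_N^2]$, and hence $\E[\Psi_N]$, is bounded along a subsequence. This gives the second bound in~\eqref{eq:lower}.
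\end{proof}

We will describe estimators in the frequency domain. Let $z$ denote the backward shift, and define
\[
f(\omega)=\frac{\phi(\omega)}{|1-ae^{i\omega}|^2},\qquad d\mu=\frac{1-\lambda^2}{|e^{i\omega}-\lambda|^2}\,\frac{d\omega}{2\pi}.
\]
Here $\mu$ is the Poisson probability measure of the point $\lambda$. For $F\in H^\infty$ with real coefficients and $F(\lambda)=1$, let
\begin{equation}
Q_F=1-\frac{\lambda(1-az)(F-1)}{z-\lambda},\qquad
\mathcal I(F)=\frac{\lambda^2}{1-\lambda^2}\int|F|^2\phi\,d\mu.
\label{eq:QF}
\end{equation}
We have $(1-az)S_t=W_{t-1}$ for $t\ge1$, and $V_t=(z-\lambda)^{-1}W_{t-1}$. Hence $\E[(Z_t-Q_F(z)S_t)^2]\to\mathcal I(F)$, with the initial transient vanishing because $\phi$ is bounded. Since $\lambda|1-a|\le1-\lambda$ and $a\lambda\le1$, on the unit circle we have
\begin{equation}
\lambda|1-az|\le|z-\lambda|,\qquad |Q_F|\le2+|F|.
\label{eq:gain}
\end{equation}

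Conversely, the conditional mean of $S_t$ or of $Z_t$ has the form $Q(z)S_t$ with $Q=\sum_{s\in B_t}c_sz^{t-s}$. The coefficient $c_0$ is free because $S_0=0$, and we choose it so that $Q(1/a)=1$. For the estimator of $S_t$, this gives $v_t=\frac1{2\pi}\int|1-Q|^2f\,d\omega$. For the estimator of $Z_t$ with $\lambda>0$, it gives $Q=Q_F$ and $\tilde v_t=\mathcal I(F)$ for a polynomial $F$ with $F(\lambda)=1$.

\section{Freshness Guarantees under Low-Pass Disturbances}
\label{sec:lowpass}

Our main result compares a scheduler that is only known to be fresh with the best joint design at a lower rate.

\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$ and $\gamma\ge1$, there is $C=C(\varepsilon,\gamma)$ with the following property. Let the disturbance be low-pass, let $\Gamma\le\gamma$, and let $p\in(0,1]$ satisfy $p\ge|\log a|$. Then every $\alpha$-fresh scheduler with $\alpha\le1/(Cp)$ satisfies
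\[
J(\bpi)\le(1+\varepsilon)J^\star(p).
\]
If $r=0$, there is an absolute constant $C$ for which the same hypotheses give
\[
J(\bpi)\le\sqrt{C\alpha p}\;J^\star(p)\le J^\star(p).
\]
\end{theorem}

The condition $p\ge|\log a|$ places no restriction on the integrator $a=1$, which is the car-following plant of~\cite{source}. For $p<|\log a|\le1$, the theorem can be applied at the rate $|\log a|$, since $J^\star$ is nonincreasing.

Throughout this section the disturbance is low-pass, and $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants. The function $f$ is nonincreasing on $(0,\pi]$. If $|\log a|\le\Omega\le1$, then $|1-ae^{i\omega}|$ is comparable to $\omega$ on $[\Omega,\pi]$. Therefore
\begin{equation}
f(\omega)\lesssim(\Omega/\omega)^2f(\Omega)\quad(\Omega\le\omega\le\pi),
\qquad
\int_{-\pi}^{\pi}\min\{f,f(\Omega)\}\,d\omega\lesssim\Omega f(\Omega).
\label{eq:decay}
\end{equation}
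Define
\[
\kappa(\Omega)=\frac1\Omega\int_0^\Omega\log\frac{f(\omega)}{f(\Omega)}\,d\omega\ \ge0.
\]
This quantity can be arbitrarily large. We first show that every sparse schedule has an error of at least order $\Omega f(\Omega)e^{c_\ast\kappa(\Omega)}$, for a fixed $c_\ast>0$. We then show that every sufficiently fresh schedule attains the same expression with a smaller exponent.

\paragraph*{A lower bound for all sparse schedules.}
The first lemma controls predictors at complex frequencies. It makes no separation assumption on the samples, so it covers bursts of every length.

\begin{lemma}
\label{lem:sparse}
Let $B$ be a set of $n$ integers, and let $0<\Omega\le1$. All but at most $320\pi n/\Omega$ integers $t$ have the following property. Every polynomial $Q=\sum_{s\in B,\,s<t}c_sz^{t-s}$ satisfies
\begin{align}
|Q(e^{ix-y})|^2&\lesssim\frac1y\int_{-\Omega}^{\Omega}|Q(e^{i\omega})|^2d\omega &&(|x|\le\Omega/2,\ y>0),
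\label{eq:extend}\\
\int_{-\Omega/8}^{\Omega/8}|1-Q(e^{i\omega-y})|^2d\omega&\gtrsim\Omega &&(y\ge0).
\label{eq:notsmall}
\end{align}
We call such a time $t$ good at scale $\Omega$.
\end{lemma}

\begin{proof}
Put $\sigma=\Omega/80$. Consider the Paley--Wiener space with band $[-\sigma/2,\sigma/2]$, and take a real orthonormal basis $e_1,\dots,e_n$ of the span of its reproducing kernels at the points of $B$. The function $\chi=(2\pi/\sigma)\sum_ie_i^2$ has exponential type at most $\sigma$. It satisfies $0\le\chi\le1$ on $\mathbb R$ and $\chi=1$ on $B$. The sampling theorem gives $\sum_{t\in\mathbb Z}\chi(t)=2\pi n/\sigma$. Thus $\chi(t)\le1/2$ for all but $4\pi n/\sigma$ integers.

Fix such a $t$, and let $G(w)=(1-\chi(t-w))/(1-\chi(t))$. Then $G(0)=1$, $|G(w)|\le2e^{\sigma|\operatorname{Im}w|}$, and $G$ vanishes on $t-B$. Let $w_j$ be its zeros. By Jensen's formula, at most $e\sigma R+\log2$ of them have modulus at most $R$. Consequently
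\[
H(w)=\prod_j\bigl(1-w^2/|w_j|^2\bigr)
\]
has exponential type at most $\pi e\sigma<9\sigma$. It also vanishes on $t-B$, and $H(0)=1$. Hadamard's factorization gives $G(w)G(-w)=\prod_j(1-w^2/w_j^2)$. For real $s$ we have $|1-s^2/|w_j|^2|\le|1-s^2/w_j^2|$, so $|H|\le4$ on $\mathbb R$. On the rays $\arg w=\pm\pi/4$, the number $w^2$ is imaginary, so $|H|\ge1$ there.

Let $\Xi$ be an entire function of type at most $10\sigma=\Omega/8$ that is square integrable on $\mathbb R$. For any polynomial $P=\sum_jp_jz^j$ and any complex $\zeta$, the Paley--Wiener theorem and the Cauchy--Schwarz inequality give
\begin{equation}
\Bigl|\sum_jp_je^{i\zeta j}\,\Xi(j)\Bigr|^2\le\frac{\|\Xi\|_2^2}{2\pi}\int_{-\Omega/8}^{\Omega/8}|P(e^{i(\zeta+\omega)})|^2d\omega.
\label{eq:PW}
\end{equation}
Take $P=1-Q$, $\zeta=iy$, and $\Xi(s)=H(s)\sin(\sigma s)/(\sigma s)$. The left side equals one, and $\|\Xi\|_2^2\lesssim1/\Omega$. This proves~\eqref{eq:notsmall}.

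Next take $P=Q$, $\zeta=x$, and $\Xi(s)=(1-H(s)/H(w))/(w-s)$, where $w\ne0$ lies on one of the two rays. Then $\|\Xi\|_2^2\le25\pi/|\operatorname{Im}w|$, so~\eqref{eq:PW} gives
\[
\Bigl|\sum_j\frac{p_je^{ixj}}{w-j}\Bigr|\lesssim|w|^{-1/2}\Bigl(\int_{-\Omega}^\Omega|Q|^2d\omega\Bigr)^{1/2}.
\]
Multiply the sum by $e^{-yw}/(2\pi i)$ and integrate over the boundary of the sector $|\arg w|<\pi/4$. All its poles lie inside the sector, so the result is $Q(e^{ix-y})$. Since $\int_0^\infty e^{-yR/\sqrt2}R^{-1/2}dR\lesssim y^{-1/2}$, this proves~\eqref{eq:extend}.
\end{proof}

\begin{lemma}
\label{lem:lower}
There is an absolute constant $c_\ast\in(0,1]$ such that, whenever $2100p\le\Omega\le1$, every scheduler of rate at most $p$ satisfies
\[
\liminf_N\frac1N\sum_{t=1}^N\E[v_t]\gtrsim\Omega f(\Omega)e^{c_\ast\kappa(\Omega)}.
\]
In particular, $J^\star(p)\gtrsim q\,\Omega f(\Omega)e^{c_\ast\kappa(\Omega)}$.
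\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sparse} to $B_N$. For large $N$, the expected number of good times in $[1,N]$ is at least $N/2$. Fix a good time $t$, let $Q$ be the optimal predictor of $S_t$, and put
\[
P(\zeta)=1-Q(e^{i\zeta}),\qquad \Lambda=\frac{v_t}{\Omega f(\Omega)}.
\]
Monotonicity of $f$ gives $\int_{-\Omega}^\Omega|P|^2\le2\pi\Lambda\Omega$. By~\eqref{eq:notsmall} with $y=0$, we get $\Lambda\gtrsim1$. Hence $\int_{-\Omega}^\Omega|Q|^2\lesssim\Lambda\Omega$. By~\eqref{eq:extend}, $|P(\zeta)|^2\lesssim\Lambda\Omega/\operatorname{Im}\zeta$ on the arc of the half-disc
\[
\mathcal D=\{\zeta:\ |\zeta|<\Omega/2,\ \operatorname{Im}\zeta>0\}.
\]

By~\eqref{eq:notsmall}, there is a point $\zeta_\ast=x+i\Omega/4$ with $|x|\le\Omega/8$ and $|P(\zeta_\ast)|\gtrsim1$. Let $\nu$ be harmonic measure on $\partial\mathcal D$ seen from $\zeta_\ast$. By scaling, its density is $\lesssim1/\Omega$ everywhere and $\gtrsim1/\Omega$ on $[-\Omega/4,\Omega/4]$. On the diameter, we use
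\[
\log|P|^2\le\log\Lambda+\frac{\Omega f|P|^2}{v_t}-\log\frac{f}{f(\Omega)}.
\]
The middle term has $\nu$-integral $O(1)$. The function $\log(f/f(\Omega))$ is nonnegative there and nonincreasing in $|\omega|$, so its $\nu$-integral is at least $c_\ast\kappa(\Omega)$ for an absolute $c_\ast\in(0,1]$. The integral of $\log(\Omega/\operatorname{Im}\zeta)$ over the arc is $O(1)$. Subharmonicity now yields
\[
-O(1)\le\log|P(\zeta_\ast)|^2\le\int\log|P|^2d\nu\le\log\Lambda+O(1)-c_\ast\kappa(\Omega).
\]
This is the required bound on $v_t$. The last claim follows from~\eqref{eq:lower}.
\end{proof}

\paragraph*{An observer for all fresh schedules.}
Let the scheduler be $\alpha$-fresh, and put $h=\lceil24\alpha\rceil$. Since $S_s=0$ is known for $s\le0$, we treat these values as delivered and set $A_s=1$ for $s\le0$. Call a time $s$ stale if $A_s>h$. Let $d_t$ be the least $d\ge1$ such that, for every $n\ge d$, at most half of the times in $(t-4nh,t]$ are stale. The controller knows $d_t$ when it chooses $U_{t-1}$.

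\begin{lemma}
\label{lem:depth}
For every $\alpha$-fresh scheduler, $\sup_t\E[1000^{d_t}]\lesssim1$.
\end{lemma}

\begin{proof}
Under (F1), $d_t=1$. Under (F2), we may replace $A_s$ by the age of the two-sided stationary renewal process, which is no smaller. A complete age cycle $\tau+1,\dots,\tau+\Delta$ contains $\xi=(\Delta+\tau-h)_+$ stale times. Write the two differences below as telescoping sums over a cycle, and apply~\eqref{eq:agelaw}. This gives
\begin{align*}
\E[e^{(\xi-\Delta/4)/\alpha}]-1
&\le\E[e^{\xi/\alpha}-1]-\E[1-e^{-\Delta/(4\alpha)}]\\
&\le\frac{\E[\Delta]}{\alpha}\Bigl(e^{-h/\alpha}\E[e^{A/\alpha}]-\tfrac14\E[e^{-A/(4\alpha)}]\Bigr)\le0,
\end{align*}
where the last step uses $\E[e^{-A/(4\alpha)}]\ge2^{-1/4}$, by Jensen's inequality.

A window of length $\ell=4nh$ consists of the rest of one cycle, some complete cycles, and the start of another. Each of the two end pieces is longer than $\ell/12$ with probability at most $2e^{-\ell/(12\alpha)}$. The cycles after the first are i.i.d. By the maximal inequality for nonnegative supermartingales, their partial sums of $\xi-\Delta/4$ ever exceed $\ell/12$ with probability at most $e^{-\ell/(12\alpha)}$. Outside these three events, the window has at most $\ell/2$ stale times. Hence $\Pr(d_t>d)\le\sum_{n\ge d}5e^{-8n}$, and $e^8>1000$.
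\end{proof}

\begin{lemma}
\label{lem:observer}
Let $0<\theta\le1$, and let $\Omega>0$ satisfy $|\log a|\le\Omega\le10^{-6}\theta/\alpha$. Every $\alpha$-fresh scheduler admits an estimate $\hat S_t$, available when $U_{t-1}$ is chosen, whose error $\mathcal E_t=S_t-\hat S_t$ satisfies
\[
\limsup_N\frac1N\sum_{t=1}^N\E[\mathcal E_t^2]\lesssim\Omega f(\Omega)e^{\theta\kappa(\Omega)}.
\]
\end{lemma}

\begin{proof}
We first express each high-order difference of $S$ as a weak feedback from $S$ plus a small noise. Put $u=1-z$ and $\rho=1/(1500h)$, so that $\Omega\le\rho/4$. Define
\[
g(z)=g_a(z)\exp\Bigl(\frac1{4\pi}\int_{-\Omega}^{\Omega}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log\frac{f(\omega)}{f(\Omega)}\,d\omega\Bigr),
\]
where $g_a=(a-z)/(1-az)$ if $a>1$, and $g_a=1$ otherwise. The function $1/g$ is analytic and bounded by one in the unit disc. On the circle, $f/|g|^2=\min\{f,f(\Omega)\}$ almost everywhere.

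The filter $1/(g(1-az))$ belongs to $H^\infty$. This is immediate for $a\ne1$. For $a=1$ it follows from Smirnov's theorem, since $1-z$ is outer and the squared boundary modulus is at most $f(\Omega)/\phi(\pi)$. Therefore the process $Y=(1/g)(z)S$ has bounded variance, and by~\eqref{eq:decay},
\begin{equation}
\lim_{t\to\infty}\E[Y_t^2]=\frac1{2\pi}\int_{-\pi}^{\pi}\min\{f,f(\Omega)\}\,d\omega\lesssim\Omega f(\Omega).
\label{eq:Y}
\end{equation}

The function $g$ is also analytic for $|u|>\Omega$, including at infinity. For $|u|\ge\rho$, the kernel in its definition has modulus at most $4/\rho$, and $|g_a|\le2$. Thus $|g|\le M:=2e^{\Omega\kappa(\Omega)/\rho}$ there. Its Laurent expansion $g=\sum_{j\ge0}g_ju^{-j}$ has real coefficients with $|g_j|\le M\rho^j$. Set
\[
T_n=\sum_{j=0}^ng_ju^{n-j},\qquad R_n=u^n-T_n/g .
\]
For $|u|\le2\rho$ we have $|T_n|\le2M(2\rho)^n$. For $|u|\ge2\rho$ we have $|u^ng-T_n|\le M(2\rho)^n$. Since $|1/g|\le1$ in the disc, we obtain
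\begin{equation}
u^nS=R_nS+T_nY,\qquad \|R_n\|_{H^\infty}\le3M(2\rho)^n.
\label{eq:model}
\end{equation}

We next extrapolate from the delivered samples. Let $n_0=\lceil\log_2(12M)\rceil$, and at time $t$ use the order $n=n_t=\max(n_0,d_t)$. The window $(t-4nh,t]$ contains $n$ times that are not stale and are at least $2h$ apart. The samples that were newest at those times have current ages $1\le j_1<\dots<j_n\le5nh$, which are at least $h$ apart. Define
\[
P_t(z)=1-\sum_{i=1}^nz^{j_i}\prod_{k\ne i}\frac{j_k}{j_k-j_i}.
\]
By Lagrange interpolation, $P_t$ annihilates polynomial sequences of degree less than $n$, so $u^n$ divides $P_t$. The $i$th weight has modulus at most $(5n)^{n-1}/((i-1)!\,(n-i)!)$. The coefficient norm therefore satisfies $\|P_t\|_1\le(10e)^n$.

For $1\le j\le n$, the polynomial $P_t/u^j$ has degree at most $5nh-j$, and its $k$th coefficient has modulus at most $(10e)^n\binom{k+j-1}{j-1}$. These bounds sum to $(10e)^n\binom{5nh}{j}$. Two facts about $L_t=P_t/u^n$ follow. First, its coefficients are dominated by a sequence that depends only on $n$ and $h$ and has sum at most $(50e^2h)^n\le(370h)^n$. Second,
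\begin{equation}
\|L_tT_n\|_1\le M(10e)^n\sum_{j=0}^n\binom{5nh}{j}\rho^j\le M(10e)^ne^{5nh\rho}\le28^nM.
\label{eq:noisegain}
\end{equation}

Now define $\hat S_t=0$ for $t\le0$, and for $t\ge1$ let
\begin{equation}
\hat S_t=(1-P_t)(z)\,S_t+(L_tR_{n_t})(z)\,\hat S_t.
\label{eq:observer}
\end{equation}
Split the feedback operator in~\eqref{eq:observer} according to the value of $n_t$. By the first fact, Young's inequality, and~\eqref{eq:model}, its norm on $\ell^2(\{1,\dots,N\})$ is at most
\[
\sum_{n\ge n_0}(370h)^n\,3M(2\rho)^n\le6M\,2^{-n_0}\le\tfrac12 .
\]
The operator is lower triangular, so~\eqref{eq:observer} determines $\hat S$ recursively from the delivered samples. By~\eqref{eq:model}, the error obeys
\[
\mathcal E_t=(L_tR_{n_t})(z)\,\mathcal E_t+(L_tT_{n_t})(z)\,Y_t.
\]
We invert the feedback, condition on the schedule, and use~\eqref{eq:noisegain}. This gives
\[
\sum_{t=1}^N\E[\mathcal E_t^2]\le4M^2\sum_{t=1}^N\E\Bigl[784^{n_t}\max_{t-5n_th\le s\le t}\E[Y_s^2]\Bigr].
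\]
By Lemma~\ref{lem:depth}, the event $n_t>t/(10h)$ contributes a vanishing amount as $t\to\infty$, and $\E[784^{n_t}]\lesssim784^{n_0}\lesssim M^{10}$. By~\eqref{eq:Y}, the average error is therefore $\lesssim M^{12}\Omega f(\Omega)$. Finally, $M^{12}=2^{12}e^{18000h\Omega\kappa(\Omega)}$, and $18000h\Omega\le\theta$ because $h\le25\alpha$.
\end{proof}

\paragraph*{From estimation to control.}
The two bounds settle the case $r=0$ directly. For $r>0$, the target $Z_t$ looks about $1/(1-\lambda)$ steps ahead, and we separate short horizons from long ones.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $J^\star=J^\star(p)$ and $\bar\Omega=2100p$. By~\eqref{eq:decay} and Lemma~\ref{lem:lower},
\begin{equation}
q\,\Omega f(\Omega)\lesssim(p/\Omega)J^\star\qquad(\bar\Omega\le\Omega\le1).
\label{eq:tail}
\end{equation}
Apply Lemma~\ref{lem:observer} with exponent $c_\ast/2$ and $\Omega=10^{-6}c_\ast/(2\alpha)$, which exceeds $\bar\Omega$ when $C$ is large. Its bound is the geometric mean of $\Omega f(\Omega)$ and $\Omega f(\Omega)e^{c_\ast\kappa(\Omega)}$. Thus~\eqref{eq:tail} and Lemma~\ref{lem:lower} give
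\begin{equation}
q\limsup_N\frac1N\sum_{t=1}^N\E[\mathcal E_t^2]\lesssim\sqrt{\alpha p}\;J^\star .
\label{eq:smallerror}
\end{equation}
If $r=0$, then $J_0=0$, $\Gamma=1$, and $Z_t=S_t$, so~\eqref{eq:upper} proves the second claim.

Now let $r>0$, and fix a small $\theta>0$. We show that $J(\bpi)\le(1+O(\gamma\theta))J^\star$ once $C$ is large in terms of $\theta$. Note that $J_0\le J^\star$ by~\eqref{eq:lower}.

\emph{Case 1: $1-\lambda\ge\bar\Omega/\theta^2$.} Take $F=(1+\lambda)(1-z)/(1-\lambda z)$. Then $F(\lambda)=1$, $|F|\le2$ on the circle, and $|F|\le2\theta$ for $|\omega|\le\bar\Omega/\theta$. Split the integral in~\eqref{eq:QF} at this frequency. Using~\eqref{eq:gain}, \eqref{eq:decay}, \eqref{eq:tail}, and $q\lambda^2\E[V_0^2]\le J_0$, we get
\[
q\,\mathcal I(F)\le4\theta^2J_0+\frac{2q}{\pi}\int_{\bar\Omega/\theta<|\omega|\le\pi}f\,d\omega\lesssim\theta J^\star.
\]
Let $\hat Z=Q_F(z)\hat S$, with the observer of~\eqref{eq:smallerror}. Since $|Q_F|\le4$, \eqref{eq:upper} gives $J(\bpi)\le J_0+O(\theta+\sqrt{\alpha p})\,\Gamma J^\star$, as required.

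\emph{Case 2: $1-\lambda<\bar\Omega/\theta^2$.} Put $y_0=-\log\lambda$, so that $|\log a|\le y_0$. Define
\[
\Omega_j=2^j\bar\Omega/\theta^4\quad(0\le j\le j_\ast),\qquad j_\ast=\lceil1/\theta\rceil,\qquad \Omega'=\Omega_{j_\ast}.
\]
Take $C$ so large that $\alpha\Omega'\le10^{-6}\theta$. Then $\lambda\ge1/2$ and $y_0/\Omega_j\le2\theta^2$. The density of $\mu$ is the $2\pi$-periodization of the half-plane Poisson kernel, so
\begin{equation}
d\mu\ge\frac{y_0\,d\omega}{\pi(y_0^2+\omega^2)}.
\label{eq:poisson}
\end{equation}
Costs are homogeneous in $\phi$, so we may assume $\int\phi\,d\mu=1$. Then
\begin{equation}
q\Gamma\,\mathcal I(F)=a\lambda\Gamma J_0\int|F|^2\phi\,d\mu.
\label{eq:units}
\end{equation}
Monotonicity and~\eqref{eq:poisson} give $\phi(y_0)\lesssim1$ and $\int_0^{\Omega'}\phi\lesssim\Omega'$. Set
\[
\phi_\ast=\phi(\Omega'),\qquad\psi=\max(\phi,\phi_\ast),\qquad m=\exp\int\log\psi\,d\mu\le\int\psi\,d\mu\lesssim1.
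\]
We prove that
\begin{equation}
J(\bpi)\le J_0+a\lambda\Gamma J_0\,(m+O(\theta)),
\qquad
J^\star\ge J_0+a\lambda\Gamma J_0\,(m-O(\theta)).
\label{eq:sandwich}
\end{equation}
Since $a\lambda<1$ and $J_0\le J^\star$, these two inequalities complete the proof.

For the first, Jensen's inequality and $|1-ae^{i\omega}|\gtrsim|\omega|$ give $e^{\kappa(\Omega')}\lesssim1/\phi_\ast$. Lemma~\ref{lem:observer} at scale $\Omega'$ therefore supplies an observer with average error $\lesssim\phi_\ast^{1-\theta}/\Omega'$. Let
\[
\tilde\psi=\psi^{1-\theta}(1+\psi)^\theta\ge\max(\phi,\phi_\ast^{1-\theta}),\qquad \tilde m=\exp\int\log\tilde\psi\,d\mu .
\]
The weighted arithmetic--geometric mean inequality gives $\tilde m\le m+O(\theta)$. Let $F$ be the outer function with $|F|^2=\tilde m/\tilde\psi$ and $F(\lambda)=1$. Then $\int|F|^2\phi\,d\mu\le\tilde m$, and $|Q_F|^2\lesssim\phi_\ast^{\theta-1}$ by~\eqref{eq:gain}. With $\hat Z=Q_F(z)\hat S$, the error is $(Z-Q_FS)+Q_F\mathcal E$. The second term has average mean square $\lesssim1/\Omega'\lesssim\theta^2\lambda^2/(1-\lambda^2)$. Minkowski's inequality, \eqref{eq:upper}, and~\eqref{eq:units} give the first inequality in~\eqref{eq:sandwich}.

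For the second, we choose a scale at which $\phi$ is not too small. For $j<j_\ast$, the interval $[\Omega_j,2\Omega_j]$ has $\mu$-measure $\gtrsim y_0/\Omega_j$, and $\psi\le\phi(\Omega_j)$ on it. Hence
\[
\sum_{j<j_\ast}\frac{y_0}{\Omega_j}\log^+\frac1{\phi(\Omega_j)}\lesssim\int\log^+\frac1\psi\,d\mu\le\int\psi\,d\mu-\log m\lesssim1+|\log m|.
\]
One of these scales, which we call $\Omega$, therefore satisfies
\begin{equation}
\frac{y_0}{\Omega}\log^+\frac1{\phi(\Omega)}\lesssim\theta(1+|\log m|).
\label{eq:scale}
\end{equation}

Take any scheduler of rate at most $p$, and apply Lemma~\ref{lem:sparse} to $B_N$ at scale $\Omega$. For large $N$, the expected fraction of times in $[1,N]$ that are not good is at most $\theta$. At a good time $t$, let $Q_F$ be the optimal estimator of $Z_t$, and put $m_t=\int|F|^2\phi\,d\mu$. By~\eqref{eq:lower} and~\eqref{eq:units}, it suffices to show that $m_t\ge m-O(\theta)$. We may assume $m_t\le m$.

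By~\eqref{eq:poisson} and~\eqref{eq:gain}, $\int_{-\Omega}^\Omega|Q_F|^2d\omega\lesssim\Omega^2/(y_0\phi(\Omega))$. Let $z=e^{i\zeta}$, with $\zeta$ on the arc of the half-disc $\mathcal D$. Both $|z-\lambda|$ and $|1-az|$ are comparable to $\Omega$ there. Thus~\eqref{eq:QF} and~\eqref{eq:extend} give
\[
|F(e^{i\zeta})|^2\lesssim\frac{\Omega}{y_0}\cdot\frac{\Omega}{\operatorname{Im}\zeta}\cdot\frac1{\phi(\Omega)} .
\]
Let $\nu$ now be harmonic measure on $\partial\mathcal D$ seen from $iy_0$. By reflection, its density on the arc is the difference of the Poisson kernels of the full disc at $\pm iy_0$, which is $\lesssim y_0/\Omega^2$. The arc therefore has mass $\beta\lesssim\theta^2$. By~\eqref{eq:scale},
\[
\int_{\rm arc}\log|F|^2d\nu\le O(\theta)(1+|\log m|).
\]
On the diameter, $\phi=\psi$. Also $\nu\le\mu$ there, by domain monotonicity and~\eqref{eq:poisson}. Apply Jensen's inequality to $\nu|_{\rm diam}$ and to the positive measure $\mu-\nu|_{\rm diam}$, which has mass $\beta$. This yields
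\[
\int_{\rm diam}\log(|F|^2\phi)\,d\nu\le(1-\beta)\log\frac{m_t}{1-\beta},
\qquad
\int_{\rm diam}\log\phi\,d\nu\ge\log m-\beta\log\frac{\int\psi\,d\mu}{\beta}.
\]
Subharmonicity gives $0=\log|F(\lambda)|^2\le\int\log|F|^2d\nu$. Combining this with the last three estimates, we get $\log m_t\ge\log m-O(\theta)(1+|\log m|)$. Since $m(1+|\log m|)\lesssim1$, it follows that $m_t\ge m-O(\theta)$.
\end{proof}

The same lemmas locate the optimal cost. With full observations, the Szeg\H{o}--Kolmogorov formula gives the prediction error as the geometric mean of the whole spectrum. Under a rate constraint, only a band of width comparable to $p$ matters.

\begin{corollary}
\label{cor:szego}
Let $r=0$, let the disturbance be low-pass, and put $\mathcal G(\Omega)=\exp\bigl(\frac1\Omega\int_0^\Omega\log f\,d\omega\bigr)$. There is an absolute constant $C_1$ such that, if $p\le1/C_1$, $p\tau\le1$, and $|\log a|\le p/C_1$, then
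\[
qp\,\mathcal G(C_1p)\lesssim J^\star(p)\lesssim qp\,\mathcal G(p/C_1).
\]
\end{corollary}

\begin{proof}
Take $C_1=\max(2100/c_\ast,\,3\cdot10^6)$, and let $\Omega=2100p$. Monotonicity gives $\mathcal G(C_1p)\le f(\Omega)e^{c_\ast\kappa(\Omega)}$, so Lemma~\ref{lem:lower} gives the lower bound. Sampling with period $\lceil1/p\rceil$ is $(3/p)$-fresh. Lemma~\ref{lem:observer} with $\theta=1$ at scale $p/C_1$ gives the upper bound.
\end{proof}

We next show that the exponential moment in (F2) is needed, and that it does not suffice for arbitrarily dependent intervals.

\begin{theorem}
\label{thm:necessary}
Let $r=0$ and $p(\tau+1)\le1$.
\begin{enumerate}
\item[(i)] If a stationary renewal scheduler satisfies $J(\bpi)\le2J^\star(p)$ for $a=e^p$ and white disturbances, then it is $(4/p)$-fresh.
\item[(ii)] Let $a=1$ and $p\le1/C_1$. Consider any interval law with finite mean and $\Pr(\Delta\ge4200C_1/p)>0$. Some stationary, possibly nonergodic, scheduler has the AoI distribution~\eqref{eq:agelaw} and an unbounded ratio $J(\bpi)/J^\star(p)$ over low-pass disturbances.
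\end{enumerate}
\end{theorem}

\begin{proof}
(i) For white noise of unit variance, $v_t=(a^{2A_t}-1)/(a^2-1)$, as in~\cite{source}. Here $A_t$ is distributed as $\min(A,t)$. Sampling with period $\lceil1/p\rceil$ has age at most $2/p$. The hypothesis and Lemma~\ref{lem:reduction} therefore give $\E[e^{2pA}]\le2e^4$. By Jensen's inequality, $\E[e^{pA/4}]\le(2e^4)^{1/8}<2$.

(ii) Draw one period $d$ with probability $d\Pr(\Delta=d)/\E[\Delta]$, choose a uniform phase, and keep this period forever. The steady-state AoI has the law~\eqref{eq:agelaw}. Put $\Omega=p/(2C_1)$, and let $\phi=1$ on $[0,\Omega]$ and $\phi=\delta$ on $(\Omega,\pi]$. By Corollary~\ref{cor:szego}, $J^\star(p)\to0$ as $\delta\to0$. With positive probability $2100/d\le\Omega$. Applying Lemma~\ref{lem:lower} on that event bounds $J(\bpi)$ below by a positive number that does not depend on $\delta$.
\end{proof}

The exponential moment in (F2) is the objective that~\cite{source} obtained for a single unstable plant in white noise. For renewal schedulers, Theorems~\ref{thm:main} and~\ref{thm:necessary} show that this one statistic governs the whole low-pass class, up to a constant factor in rate.

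\section{Limits of Freshness under General Disturbances}
\label{sec:general}

One might suspect that Theorem~\ref{thm:main} holds only because the fresh scheduler sends many more samples. The next result shows that extra samples do not suffice once the spectrum may have a notch. It applies however the scheduler was chosen, and so it covers every model-independent metric that selects a stationary ergodic schedule.

\begin{theorem}
\label{thm:impossible}
Let $a=1$, $r=0$, and $\tau\ge0$. Let $\bpi$ be a stationary ergodic scheduler of rate $p'\in(0,1)$, and let $p\in(0,1]$. There is a sequence of bounded spectral densities along which $J^\star(p)\le4q$ and $J(\bpi)\to\infty$.
\end{theorem}

\begin{proof}
Fix $0<\eta<\pi(1-p')$. Choose an integer $d\ge1$ such that $\beta=6e(d+1)/p$ satisfies $\beta\cos^d(\eta/2)\le1$, and put $\sigma=\min(\beta^{-2},\eta/2)$. For a large integer $k$, let $\phi=|1-e^{i\omega}|^2f$, where
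\[
f(\omega)=
\begin{cases}
4^k,&|\omega|\le\sigma,\\
\beta^{-2k},&\sigma<|\omega|<\eta,\\
1,&\eta\le|\omega|\le\pi.
\end{cases}
\]

We first bound $J^\star(p)$. Put $m=(d+1)k$, and send $m$ consecutive samples once every $\lceil m/p\rceil$ steps. Let $\ell$ be the age of the last sample in the latest fully delivered burst. For large $k$, $\ell+m\le3m/p$. With $u=1-z$, let $T(u)$ be the Taylor polynomial of degree $k-1$ of $(1-u)^{-\ell}(1-u/2)^{-dk}$. Its coefficients are dominated by those of $(1-u)^{-\ell-dk}$. On the unit circle, therefore,
\[
|T|\le2^k\binom{\ell+m}{k}\le\beta^k.
\]
The predictor $Q=z^\ell((1+z)/2)^{dk}\,T$ uses only that burst. Its error polynomial $P=1-Q$ satisfies $|P|\le2\beta^k$ on the circle and $|P|\le2$ for $|\omega|\ge\eta$. It has a zero of order at least $k$ at $z=1$. For $|\omega|\le\sigma$, Bernstein's inequality gives
\[
|P(e^{i\omega})|\le2\beta^k\,\frac{((\ell+m)\sigma)^k}{k!}\le2\,(\beta^2\sigma/2)^k\le2^{1-k}.
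\]
Thus $|P|^2f\le4$ everywhere, and $J^\star(p)\le4q$.

We now bound $J(\bpi)$. Write $S_t=\tilde S_t-\tilde S_0$, where $\tilde S$ is stationary with spectrum $f$. Let $n=|B_N|$, and let $\Sigma$ be the covariance matrix of $(\tilde S_s)_{s\in B_N}$. Its determinant is a product of successive conditional variances. The factor at $s\ge1$ is at most $v_s$, and $\log x\le x$. Hence
\begin{equation}
\log\det\Sigma\le k\log4+\sum_{t=1}^Nv_t.
\label{eq:det}
\end{equation}
Let $\Sigma_1$ and $\Sigma_2$ be the corresponding matrices for the spectra $\mathbf 1\{|\omega|\le\sigma\}$ and $\mathbf 1\{|\omega|\ge\eta\}$. The matrix $\Sigma$ dominates each of $4^k\Sigma_1$, $\Sigma_2$, and $\beta^{-2k}I$. The eigenvalues of $\Sigma_1$ lie in $[0,1]$ and sum to $n\sigma/\pi$, so at least $n\sigma/(2\pi)$ of them are at least $\sigma/(2\pi)$. For $0<\delta<1$, let $n_\delta$ count the eigenvalues of $\Sigma_2$ below $\delta$. For large $k$, monotonicity of ordered eigenvalues gives
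\begin{equation}
\log\det\Sigma\ge\frac{n\sigma}{2\pi}\log\frac{4^k\sigma}{2\pi}+n\log\delta-2kn_\delta\log\beta.
\label{eq:eigs}
\end{equation}

It remains to show that $n_\delta$ is small. Extend the schedule to a two-sided stationary sequence. Let $\mathcal K_\delta$ be the set of sequences $c\in\ell^2(\mathbb Z)$ that are supported on the sampling times and satisfy $\|c\|_2\le1$ and $\frac1{2\pi}\int_{\eta\le|\omega|\le\pi}|\hat c|^2\le\delta$. Put $\rho_\delta(t)=\max_{c\in\mathcal K_\delta}|c_t|^2$.

An element of $\mathcal K_0$ extends to an entire function of type at most $\eta$ that is bounded on $\mathbb R$. This function vanishes at the unsampled integers, which almost surely have density $1-p'>\eta/\pi$. By Jensen's formula, it is identically zero. The sets $\mathcal K_\delta$ are nested and weakly compact, so $\rho_\delta(0)\to0$ almost surely, and hence in mean, as $\delta\to0$.

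Deleting the index $0$ from $\Sigma_2$ changes $n_\delta$ by at most one. For the remaining matrix, the projector onto the eigenvalues below $\delta$ has $t$th diagonal entry at most $\rho_\delta(t)$. Taking the trace and using stationarity, we get $\E[n_\delta]\le1+N\,\E[\rho_\delta(0)]$.

Choose $\delta$, independently of $k$, so that $2\E[\rho_\delta(0)]\log\beta<p'\sigma\log4/(2\pi)$. Since $\E[n]/N\to p'$, the bounds~\eqref{eq:lower}, \eqref{eq:det}, and~\eqref{eq:eigs} show that $J(\bpi)$ grows at least linearly in $k$.
\end{proof}

For example, a Bernoulli scheduler that delivers $99\%$ of the measurements can cost arbitrarily many times more than a burst scheduler that delivers $1\%$. The bursts let the controller filter out the high-frequency band before it extrapolates the low-frequency one. Theorem~\ref{thm:main} shows that a low-pass spectrum limits every such advantage to a constant factor in rate.

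\section{Conclusion}
\label{sec:conclusion}

We asked whether an age guarantee can replace the joint design of scheduler and controller when disturbances are correlated. For scalar plants with a positive pole and low-pass Gaussian disturbances, it can, provided that the age is a sufficiently small fraction of both the benchmark's sampling interval and the plant's time constant. The fraction does not depend on the disturbance spectrum. Peak AoI suffices in general, and an exponential moment suffices for renewal schedulers. Over unrestricted spectra, no stationary ergodic scheduler of rate below one has such a guarantee, even for an integrator.

Several questions remain open. We have not determined the best bandwidth factor, or whether it must depend on $\Gamma$ for unstable plants. Noisy measurements, vector plants, and state-dependent benchmarks also lie outside the present results.

\end{document}
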